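\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{\mathbf{BV}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cost}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{On the blow-up times of the total variation\\ for conservation laws at a junction\\
with inflow controls of bounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
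We study a scalar conservation law with a $\mathbf{C^2}$, uniformly concave flux $f$ and a $\BV$ initial
datum on a junction with one incoming and one outgoing arc. In the control problem of Ancona, Cesaroni,
Coclite and Garavello the flux at the node has bounded variation, and we ask how much of this regularity
passes to the solution. We prove that the solution is $\BV$ in $(t,x)$, and that its total variation in
space is finite outside a set of times of zero logarithmic capacity. Conversely, unless the entropy
solution saturates the node at almost all times, every porous compact subset of $(0,T)$ of zero capacity is
exactly the set of blow-up times of a flux-maximizing $\BV$ control. Porosity cannot be omitted.
Finally, for controls of cost at most $M$, the times at which the variation exceeds $\Lambda$ have
measure at most $\exp\big(-(|f''(\theta)|/(8M)+o(1))\Lambda^2\big)$, where $\theta$ is the maximum point
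of $f$. The constant is attained when the initial datum is identically $\theta$.

\medskip
\noindent\textbf{MSC~2020:} 35L65, 35B65, 31A15, 90B20.
\end{abstract}

\section{Introduction}

This note concerns the regularity of solutions to
\begin{equation}\label{eq:cl}
  \begin{cases}
    \partial_t u+\partial_x f(u)=0,\qquad & 0<t<T,\ x\neq0,\\
    u(0,x)=\overline u(x), & x\neq0,
  \end{cases}
\end{equation}
on the network formed by an incoming arc $(-\infty,0)$ and an outgoing arc $(0,+\infty)$.
Our standing assumptions are
\begin{equation}\label{eq:hyp}
  f\in\mathbf{C^2}(\R),\qquad f''\le -c<0,\qquad \overline u\in\BV(\R).
\end{equation}
We write $\theta$ for the maximum point of $f$, and $\kappa\doteq|f''(\theta)|$.
On each arc $u$ is an entropy solution, and the arcs are coupled by prescribing the flux at the node:
\begin{equation}\label{eq:node}
  f(u(t,0^-))=f(u(t,0^+))=\gamma(t)\qquad\text{for a.e. }t\in(0,T).
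\end{equation}
As in~\cite{accg18}, the function $\gamma$ is called an \emph{inflow control}, and the solution is
denoted by $u(t,x;\gamma)$.

Ancona, Cesaroni, Coclite and Garavello~\cite{accg} proved that the flux $\widetilde\gamma$ of the
entropy solution on the whole line maximizes $\int_0^T\gamma\,dt$. Among the maximizers of bounded
variation they minimize a cost $\cost(\gamma)$, equal to $\tv(\gamma)$ plus four endpoint terms, and they
show that $\widetilde\gamma$ is optimal if $\overline u$ is monotone. Their framework rests on a
regularity theorem for the half-line~\cite[Theorem~A.1]{accg}: if the initial datum and the flux
$f\circ k$ of an entering boundary datum $k$ are $\BV$, then the boundary flux of the solution is $\BV$.
The datum $k$ itself need not be $\BV$, and neither hypothesis can be
dropped~\cite[Remarks~2.4 and~A.1]{accg}.

We ask how far the \emph{conclusion} can be improved, from the flux to the solution itself.
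When $k\in\BV$, a uniform bound on $\tv(u(t,\cdot))$ is classical~\cite{bln}. When only $f\circ k$ is
$\BV$ this bound is not available, because the inverse branches of $f$ have a square root singularity at
$f(\theta)$.

The same singularity appears in two related problems. For a time-dependent flux constraint of bounded
variation, Colombo and Goatin~\cite{cg} bound the variation of
$\operatorname{sgn}(u-\theta)\,(f(\theta)-f(u))$, which controls the quadratic variation of $u$.
For two different fluxes on the two arcs and no control, blow-up of the total variation has been reported
at one time in~\cite{adgg}, and along a sequence of times tending to infinity in~\cite{gh}. Fractional
estimates for that problem are proved in~\cite{gjp}, and $\BV$ bounds on the flux, as well as on the
solution for non critical connections, in~\cite{at}. None of these results is used below. We know of no
earlier description of the possible size of the set of blow-up times in a bounded time interval.

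Our purpose is to give such a description for~\eqref{eq:cl}--\eqref{eq:node}. Let $E_\infty(\gamma)$ be
the set of times at which $u(t,\cdot\,;\gamma)\notin\BV(\R)$. We prove three results.
\begin{itemize}[leftmargin=14pt]
\item[-] For every admissible $\gamma\in\BV$ the set $E_\infty(\gamma)$ has zero logarithmic capacity,
hence zero Hausdorff dimension, and $u$ is $\BV$ in $(t,x)$ up to the node (Theorem~\ref{th:upper}).
\item[-] If $\widetilde\gamma$ is not a.e.\ equal to $f(\theta)$, then a porous compact set
$K\subset(0,T)$ equals $E_\infty(\gamma)$ for some $\BV$ maximizer $\gamma$ if and only if $K$ has zero
capacity. In particular the blow-up times may form a Cantor set. Without porosity the equivalence fails,
even for a countable set (Theorem~\ref{th:sets}).
\item[-] If $\cost(\gamma)\le M$, the times at which $\tv(u(t,\cdot\,;\gamma))>\Lambda$ have measure at
most $\exp\big(-(\frac{\kappa}{8M}+o(1))\Lambda^2\big)$ as $\Lambda\to+\infty$, uniformly in $\gamma$.
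For $\overline u\equiv\theta$ the constant $\frac{\kappa}{8M}$ is exact (Theorem~\ref{th:rate}).
\end{itemize}

In traffic terms, a nearly steady flow through the intersection does not guarantee a nearly steady
density on the roads. For suitable monotone data, controls whose cost is arbitrarily close to the
minimum produce shocks of infinite total strength at uncountably many instants
(Example~\ref{ex:cantor}). This can happen only when the flow approaches the capacity $f(\theta)$.

The first result is an analogue of Beurling's theorem~\cite{beu} that a holomorphic function with finite
Dirichlet integral has finite radial variation outside a set of zero capacity. The third is an estimate of
Moser--Trudinger type~\cite{mo}. The proofs start from the Lax--Hopf formula with boundary
data~\cite{lf,li}, which is used for traffic problems in~\cite{cs,cb}, and from the monotonicity of
$x\mapsto x/f'(u(t,x))$ near the boundary, which goes back at least to Ancona and Marson~\cite{am}.
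The main new step is the following. Each descent of the profile $|u(t,\cdot)-\theta|$ near the node can be charged
either to the logarithmic length of the time interval in which it was emitted, or to a variation of
$\gamma$. Given a measure $\nu$ on the time axis, we split the charge according to the $\nu$-mass between
emission and observation. This produces the logarithmic energy of $\nu$, with the sharp constant.

Section~\ref{sec:prelim} contains the definitions and the precise statements. The upper bound is proved
in Section~\ref{sec:upper}, the blow-up sets are constructed in Section~\ref{sec:sets}, and the decay rate
is computed in Section~\ref{sec:rate}. The facts we need about the Lax--Hopf formula are verified in
Appendix~\ref{app}.

\section{Preliminaries and main results}\label{sec:prelim}

Assumption~\eqref{eq:hyp} is in force throughout. We denote by $\tv$ the essential variation, and by
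$\tv^+$, $\tv^-$ the positive and negative variations. The logarithmic capacity of a Borel set
$E\subset\R$ is
\[
  \capa E\doteq\sup_\nu\ \exp\Big(-\iint\log\frac1{|t-s|}\,d\nu(s)\,d\nu(t)\Big),
\]
where $\nu$ ranges over the probability measures with compact support in $E$, and $\capa\emptyset=0$.
The double integral is the \emph{energy} of $\nu$. The Lebesgue measure satisfies $|E|\le4\capa E$;
see~\cite[Section~5.3]{ra}. A set $K$ is \emph{porous} if there is $\eta\in(0,1)$ such that every bounded
open interval $J$ contains an open interval of length $\eta|J|$ disjoint from~$K$.

\subsection{Inflow controls and the min-max problem}

\begin{definition}
A function $\gamma\in\mathbf{L^\infty}(0,T)$ is an \emph{admissible control}, written $\gamma\in\U$, if
there is a bounded $u\in\mathbf C([0,T];\mathbf{L^1_{loc}}(\R))$ which is an entropy solution
of~\eqref{eq:cl} on each arc, has one-sided limits at $x=0$ for every $t>0$, and
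satisfies~\eqref{eq:node}.
\end{definition}

This is the class of~\cite[Definition~2.2]{accg}: as boundary data one takes the solutions
$k_1\ge\theta\ge k_2$ of $f(k_i)=\gamma$. As in~\cite{accg}, no sign condition is imposed on $\gamma$.

Let $\widetilde u$ be the entropy solution on the whole line with datum $\overline u$, and
$\widetilde\gamma\doteq f(\widetilde u(\cdot,0))$. Then $\widetilde\gamma\in\U$ maximizes
$\int_0^T\gamma\,dt$ over $\U$ by~\cite[Theorem~2.1]{accg}, and $\widetilde\gamma\in\BV(0,T)$
by~\cite[Theorem~1.1]{dms}. We set
\[
  \U_{max}\doteq\Big\{\gamma\in\U\cap\BV:\ \int_0^T\gamma\,dt=\int_0^T\widetilde\gamma\,dt\Big\},
\]
and, for any $\gamma\in\U\cap\BV$,
\begin{equation}\label{eq:cost}
  \cost(\gamma)\doteq\tv_{(0,T)}(\gamma)+\sum_\pm\big|f(\overline u(0^\pm))-\gamma(0^+)\big|
  +\sum_\pm\big|f(u(T,0^\pm;\gamma))-\gamma(T^-)\big|.
\end{equation}
The min-max problem of~\cite{accg} is to minimize $\cost$ on $\U_{max}$. We are interested in the sets
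\[
  E_\Lambda(\gamma)\doteq\big\{t\in(0,T]:\ \tv_\R(u(t,\cdot\,;\gamma))>\Lambda\big\},\qquad
  E_\infty(\gamma)\doteq\bigcap_{\Lambda>0}E_\Lambda(\gamma).
\]
They are Borel sets, because $t\mapsto\tv_\R(u(t,\cdot\,;\gamma))$ is lower semicontinuous.

\subsection{Reduction to a half-line}

For $x>0$ put
\begin{align*}
  w_1(t,x)&\doteq u(t,-x)-\theta, & F_1(w)&\doteq f(\theta)-f(\theta+w),\\
  w_2(t,x)&\doteq \theta-u(t,x), & F_2(w)&\doteq f(\theta)-f(\theta-w).
\end{align*}
We drop the index whenever an argument applies to both arcs. Then $w$ is an entropy solution of
\begin{equation}\label{eq:half}
  \partial_tw+\partial_xF(w)=0\quad(x>0),\qquad w(0,\cdot)=\overline w,\qquad
  F(w(t,0^+))=g(t)\doteq f(\theta)-\gamma(t),
\end{equation}
where $g\ge0$, $F(0)=F'(0)=0$, $F''\ge c$ and $F''(0)=\kappa$. The Legendre transform $L$ of $F$ satisfies
\begin{equation}\label{eq:L}
  L'=(F')^{-1},\qquad L(F'(z))=zF'(z)-F(z),\qquad 0<L(q)\le\frac{q^2}{2c}\quad(q\ne0).
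\end{equation}
Let $G(t)\doteq\int_0^tg$, and define $\widetilde g,\widetilde G$ in the same way from $\widetilde\gamma$.
We fix any $R>0$ with
\begin{equation}\label{eq:R}
  R\ge\max\Big\{\|\overline u-\theta\|_\infty,\ \sqrt{2\|g\|_\infty/c}\Big\},
  \qquad\text{and set}\qquad \beta\doteq\frac2c\max_{|u-\theta|\le R}|f''(u)|\ge2 .
\end{equation}
Since $F(z)\ge cz^2/2$, we have $zF'(z)\le\beta F(z)$ on $[0,R]$, that is,
\begin{equation}\label{eq:beta}
  L(F'(z))\le(\beta-1)F(z),\qquad 0\le z\le R.
\end{equation}
Finally, define
\begin{gather}
  A(y;t,x)\doteq-\int_0^y\overline w-t\,L\Big(\frac{x-y}t\Big),\qquad
  B(s;t,x)\doteq G(s)-(t-s)\,L\Big(\frac x{t-s}\Big),\notag\\
  W(t,x)\doteq\max\Big\{\max_{y\ge0}A(y;t,x),\ \max_{0\le s<t}B(s;t,x)\Big\},\qquad t,x>0.\label{eq:lax}
\end{gather}
The next three statements are the classical Lax--Hopf formula (see~\cite[Chapter~11]{li} and~\cite{lf})
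and some of its consequences. Proofs are recalled in Appendix~\ref{app}.

\begin{proposition}\label{pr:lax}
Let $g\in\BV(0,T)$, $g\ge0$. Every bounded entropy solution of~\eqref{eq:half} equals $-\partial_xW$.
Conversely, if $G(t)\ge\max_{y\ge0}A(y;t,0)$ for all $t\in(0,T]$, then $-\partial_xW$ is such a solution,
and it has a limit at $x=0^+$ for every $t>0$. In both cases $W(t,0^+)=G(t)$.
\end{proposition}

\begin{lemma}\label{le:profile}
Let $g\in\BV(0,T)$, $g\ge0$, and fix $t\in(0,T]$. The set $\Omega$ of those $x>0$ for which the maximizer
in~\eqref{eq:lax} is unique (the choices $y=0$ and $s=0$ being identified) has countable complement.
On $\Omega$ the function $w(x)\doteq-\partial_xW(t,x)$ is well defined and continuous, and $|w|\le R$.
Moreover there is $X=X(t)\in[0,+\infty)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $x\in\Omega\cap(0,X)$ the maximizer is a time $s(x)\in(0,t)$, non-increasing in $x$, and
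\begin{equation}\label{eq:foot}
  F'(w(x))=\frac x{r(x)},\quad\text{where } r(x)\doteq t-s(x),\qquad\quad
  g(s(x)^+)\le F(w(x))\le g(s(x)^-).
\end{equation}
\item The negative variation of $w$ on $\Omega\cap(X,+\infty)$ is at most $\tv(\overline w)$.
\item If $G(t)>\max_{y\ge0}A(y;t,0)$, then $X>0$.
\end{enumerate}
\end{lemma}

In particular, the essential variation of $w(t,\cdot)$ is its pointwise variation on $\Omega$.

\begin{lemma}\label{le:adm}
\begin{enumerate}[label=(\roman*)]
\item $\widetilde G(t)=\max_{i=1,2}\max_{y\ge0}A_i(y;t,0)$ for all $t\in(0,T]$.
\item If $g\in\BV(0,T)$, $g\ge0$ and $G\ge\widetilde G$, then $f(\theta)-g\in\U$. If also
$G(T)=\widetilde G(T)$, then $f(\theta)-g\in\U_{max}$.
\item If $\widetilde G(t)>0$, then $\widetilde g(t^-)>0$.
\end{enumerate}
\end{lemma}

\subsection{Main results}

\begin{theorem}\label{th:upper}
Assume~\eqref{eq:hyp} and let $\gamma\in\U\cap\BV$. Let $R,\beta$ be as in~\eqref{eq:R}, and
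$C_0\doteq2\tv(\overline u)+14R$. For every probability measure $\nu$ on $(0,T]$ with finite energy,
\begin{equation}\label{eq:main}
  \int\tv_\R(u(t,\cdot\,;\gamma))\,d\nu(t)\le C_0+4\sqrt{\frac{\tv^-(\gamma)\,\mathcal I(\nu)}c}\,,
  \qquad \mathcal I(\nu)\doteq\iint\log\frac{\beta T}{|t-s|}\,d\nu\,d\nu .
\end{equation}
In particular $\capa E_\infty(\gamma)=0$, and $\partial_tu$, $\partial_xu$ are finite measures on
$(0,T)\times\R$.
\end{theorem}

\begin{theorem}\label{th:sets}
Assume~\eqref{eq:hyp}, and assume that $\widetilde\gamma$ is not a.e.\ equal to $f(\theta)$ on $(0,T)$.
\begin{enumerate}[label=(\roman*)]
\item Let $K\subset(0,T)$ be nonempty, compact and porous. There is $\gamma\in\U_{max}$ with
$E_\infty(\gamma)=K$ if and only if $\capa K=0$.
\item If moreover $\capa K=0$ and $\widetilde\gamma=f(\theta)$ a.e.\ on $(0,\max K)$, then for every
$\eps>0$ the control in (i) can be chosen with $\cost(\gamma)\le\cost(\widetilde\gamma)+\eps$.
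\item For $t_0\in(0,T)$ and an integer $n_0>1/t_0$, the compact set
$\{t_0\}\cup\{t_0-\frac1n: n\ge n_0\}$, which has zero capacity, is not contained in $E_\infty(\gamma)$
for any $\gamma\in\U\cap\BV$.
\end{enumerate}
\end{theorem}

The assumption on $\widetilde\gamma$ is necessary for (i): if it fails, then
$\U_{max}=\{\widetilde\gamma\}$, and $E_\infty(\widetilde\gamma)=\emptyset$.

\begin{theorem}\label{th:rate}
Assume~\eqref{eq:hyp}, let $M>0$, and set $\U^M\doteq\{\gamma\in\U\cap\BV:\cost(\gamma)\le M\}$. Then
\begin{equation}\label{eq:rate-up}
  \limsup_{\Lambda\to+\infty}\ \frac1{\Lambda^2}\,\log\sup_{\gamma\in\U^M}\capa E_\Lambda(\gamma)
  \le-\frac\kappa{8M}.
\end{equation}
If $\overline u\equiv\theta$, then
\begin{equation}\label{eq:rate-eq}
  \lim_{\Lambda\to+\infty}\frac1{\Lambda^2}\log\sup_{\gamma\in\U^M}|E_\Lambda(\gamma)|
  =\lim_{\Lambda\to+\infty}\frac1{\Lambda^2}\log\sup_{\gamma\in\U^M}\capa E_\Lambda(\gamma)
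  =-\frac\kappa{8M}.
\end{equation}
\end{theorem}

\section{The blow-up times have zero capacity}\label{sec:upper}

In this section $\gamma\in\U\cap\BV$, and we work on one arc with the notation of
Lemma~\ref{le:profile}.

Fix $t$. A \emph{descent} is a pair $x'<x''$ in $\Omega\cap(0,X)$ with $w(x')>w(x'')$. We write
$w',s',r'$ and $w'',s'',r''$ for the values of $w,s,r$ at these two points. By~\eqref{eq:foot} we have
$w''>0$ and $r'<r''$, so that $s''<s'$. Since $s$ is monotone, non-overlapping descents give disjoint
intervals $(r',r'')$ and disjoint intervals $(s'',s')$.

For $0<\delta\le R$ let $V_\delta(t)$ be the negative variation of $\min\{w,\delta\}$ on
$\Omega\cap(0,X)$, and let $V\doteq V_R$. For a descent, \eqref{eq:foot} gives
$F(w')-F(w'')\le\tv_{(s'',s')}(g)$. Since $F'\ge c\delta$ on $[\delta,R]$, it follows that
\begin{equation}\label{eq:high}
  \tv^-_{(0,X)}\big(\max\{w,\delta\}\big)\le\frac{\tv(g)}{c\delta},\qquad\text{hence}\qquad
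  V(t)\le V_\delta(t)+\frac{\tv(g)}{c\delta}.
\end{equation}
By Lemma~\ref{le:profile}(ii), $\tv^-(w)\le V(t)+2R+\tv(\overline w)$. Also $\tv(w)\le2\tv^-(w)+2R$.
Adding the two arcs and the jump at the node, we obtain
\begin{equation}\label{eq:total}
  \tv_\R(u(t,\cdot))\le C_0+2V^{(1)}(t)+2V^{(2)}(t),
\end{equation}
where the superscript indicates the arc.

By the coarea formula~\cite[Theorem~3.40]{afp}, for a.e.\ $z>0$ the set $\{g>F(z)\}$ agrees up to a null
set with a finite union of intervals having disjoint closures. We call such $z$ \emph{regular}, and we
let $S_z$ be the set of left endpoints of these intervals which lie in $(0,T)$. The numbers of left and
right endpoints in $(0,T)$ differ by at most one. Hence the coarea formula also gives
\begin{equation}\label{eq:P}
  P_\delta\doteq\int_0^\delta\#S_z\,F'(z)\,dz\ \le\
  \min\Big\{\tv^-(\gamma),\ \frac{\tv(\gamma)+F(\delta)}2\Big\}.
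\end{equation}

The first lemma says that a level $z$ crossed by a descent was crossed by the boundary datum not too long
before. Because of shocks, the delay may exceed the travel time at speed $F'(z)$, but only by the
factor~$\beta$.

\begin{lemma}\label{le:delay}
Let $x'<x''$ be a descent, let $z\in(w'',w')$ be regular, and put $\rho\doteq x''/F'(z)$.
Then $r'<\rho<r''$, and there is $\sigma\in S_z\cap(s'',s')$ with $t-\sigma\le\beta\rho$.
\end{lemma}

\begin{proof}
The inequalities for $\rho$ follow from~\eqref{eq:foot}. Again by~\eqref{eq:foot}, $g>F(z)$ a.e.\ in a
left neighborhood of $s'$. It is therefore enough to show that $g<F(z)$ on a subset of positive measure of
$\big(\max\{s'',t-\beta\rho\},s'\big)$.

If $s''\ge t-\beta\rho$, this holds in a right neighborhood of $s''$, by~\eqref{eq:foot}.
If $s''<t-\beta\rho$, we use $t-\rho$ as a competitor in~\eqref{eq:lax} at the point $x''$. Since $G$ is
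non-decreasing,
\[
  G(t-\rho)-\rho\,L(F'(z))\le W(t,x'')=B(s'';t,x'')<G(s'')\le G(t-\beta\rho).
\]
By~\eqref{eq:beta} we get $\int_{t-\beta\rho}^{t-\rho}g<(\beta-1)\rho\,F(z)$. Thus the mean of $g$ on
$(t-\beta\rho,t-\rho)$ is smaller than $F(z)$. As $t-\rho<s'$, this concludes the proof.
\end{proof}

In the next statement $\int^*$ is the upper integral, so that no measurability of $V_\delta$ is needed.

\begin{proposition}\label{pr:energy}
For $0<\delta\le R$ let $c_\delta\doteq\min_{[0,\delta]}F''$. For every probability measure $\nu$ on
$(0,T]$ with finite energy,
\[
  \int^*V_\delta\,d\nu\le\sqrt{P_\delta\,\mathcal I(\nu)/c_\delta}\,.
\]
\end{proposition}

\begin{proof}
Fix $\lambda>0$ and, for $\sigma<t$ and $z>0$, set
\[
  \Phi(t,\sigma,z)\doteq\Big(1-\frac{\lambda c_\delta\,\nu([\sigma,t])}{F'(z)}\Big)_+ .
\]

\noindent\textbf{Step 1. A bound at a fixed time.}
Consider a descent and a regular $z$ with $w''<z<\min\{w',\delta\}$. Let $\rho=\rho(z)$ and $\sigma$ be
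given by Lemma~\ref{le:delay}. Then
\[
  1\le\frac{\lambda c_\delta\,\nu([\sigma,t])}{F'(z)}+\Phi(t,\sigma,z)
  \le\lambda\,\frac{F''(z)}{F'(z)}\,\nu([t-\beta\rho(z),t])
  +\sum_{\tau\in S_z\cap(s'',s')}\Phi(t,\tau,z).
\]
We integrate in $z$. In the first term we substitute $r=\rho(z)\in(r',r'')$, for which
$dr/r=-F''(z)\,dz/F'(z)$. This yields
\[
  \min\{w',\delta\}-\min\{w'',\delta\}\le\lambda\int_{r'}^{r''}\nu([t-\beta r,t])\,\frac{dr}r
  +\int_0^\delta\sum_{\sigma\in S_z\cap(s'',s')}\Phi(t,\sigma,z)\,dz .
\]
Summing over non-overlapping descents and taking the supremum, we find
\begin{equation}\label{eq:pointwise}
  V_\delta(t)\le\lambda\int_0^T\nu([t-\beta r,t])\,\frac{dr}r
  +\int_0^\delta\sum_{\sigma\in S_z,\ \sigma<t}\Phi(t,\sigma,z)\,dz .
\end{equation}

\noindent\textbf{Step 2. Integration in time.}
Since $\nu$ has finite energy, it has no atoms. By Tonelli's theorem,
\[
  \int\!\!\int_0^T\nu([t-\beta r,t])\,\frac{dr}r\,d\nu(t)
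  =\iint_{s<t}\log\frac{\beta T}{t-s}\,d\nu(s)\,d\nu(t)=\frac{\mathcal I(\nu)}2 .
\]
The map $t\mapsto\nu([\sigma,t])$ sends the restriction of $\nu$ to $(\sigma,T]$ to the Lebesgue measure
on an interval starting at $0$. Therefore
\[
  \int_{t>\sigma}\Phi(t,\sigma,z)\,d\nu(t)\le\int_0^\infty\Big(1-\frac{\lambda c_\delta\,p}{F'(z)}\Big)_+dp
  =\frac{F'(z)}{2\lambda c_\delta}.
\]
The counting measure on $S_z$ is the positive part of the derivative of $\mathbf 1_{\{g>F(z)\}}$, so it
depends measurably on $z$, and Tonelli's theorem applies to the last term in~\eqref{eq:pointwise} too.
We obtain
\[
  \int^*V_\delta\,d\nu\le\frac{\lambda\,\mathcal I(\nu)}2+\frac{P_\delta}{2\lambda c_\delta},
\]
and it remains to take the infimum over $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Inequality~\eqref{eq:main} follows from~\eqref{eq:total}, \eqref{eq:P} and Proposition~\ref{pr:energy}
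with $\delta=R$. It shows that $E_\infty(\gamma)$ carries no probability measure of finite energy, so
$\capa E_\infty(\gamma)=0$. Taking $d\nu=dt/T$ we see that $\partial_xu$ is a finite measure. Since $u$ is
bounded, the same holds for $\partial_tu=-\partial_xf(u)$.
\end{proof}

\begin{remark}
The argument treats each arc separately, and it uses only the fact that the initial datum and the
boundary flux are $\BV$. Hence, for $f$ as in~\eqref{eq:hyp}, it applies to the initial-boundary value
problem of~\cite[Theorem~A.1]{accg}. If $\overline u$ and $f\circ k$ are $\BV$, then the solution is
$\BV$ in $(t,x)$ on $(0,T)\times(0,+\infty)$, and $u(t,\cdot)\in\BV(0,+\infty)$ outside a set of times of
zero capacity.
\end{remark}

We also need two conditions which exclude blow-up at a given time.

\begin{lemma}\label{le:regular}
Let $t\in(0,T]$. If either $g(t^-)>0$, or $G(t)-G(t-r)=O(r^2)$ as $r\to0^+$, then
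$t\notin E_\infty(\gamma)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:total} we must show that $V(t)<+\infty$ on each arc. Put $q(x)\doteq F'(w(x))=x/r(x)$.
For a descent,
\begin{equation}\label{eq:ol}
  c\,(w'-w'')\le q(x')-q(x'')\le q(x')\Big(1-\frac{r'}{r''}\Big).
\end{equation}
The last term is at most $F'(R)\log(r''/r')$. So, for any $r_0>0$, the negative variation of $w$ is finite
on $\{r\ge r_0\}$. As $r$ is monotone, it suffices to consider the set $\{r<r_0\}$, with $r_0<t/2$ small.

If $g(t^-)>0$, then by~\eqref{eq:foot} $w$ is bounded below by some $\delta>0$ on this set,
and~\eqref{eq:high} applies.

In the second case, the inequality $B(t-r;t,x)\ge B(t-2r;t,x)$ with $r=r(x)$ gives
\[
  L(q)-2L(q/2)\le\frac{G(t-r)-G(t-2r)}r=O(r).
\]
The left-hand side is at least $q^2/(4\max_{[0,R]}F'')$, so that $q\le C\sqrt r$. Then the last term
in~\eqref{eq:ol} is at most $2C(\sqrt{r''}-\sqrt{r'})$. The sum of these quantities over non-overlapping
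descents is at most $2C\sqrt{r_0}$.
\end{proof}

\section{Maximizers with a prescribed set of blow-up times}\label{sec:sets}

Let $K\subset(0,T)$ be nonempty, compact and porous with constant $\eta$, and suppose that $\capa K=0$.
The plan is to let the flux drop slightly below $f(\theta)$ on many intervals in the gaps of $K$.
Between two drops the node works at capacity, and each such pause is seen as a shock from the later times
of~$K$ which are close enough.

Set $t_1\doteq\frac12\min K$ and $t_2\doteq\max K$. We split each component $(p,p')$ of
$(t_1,t_2)\setminus K$ into the intervals
\[
  \big(p'-2^{-i}(p'-p),\ p'-2^{-i-1}(p'-p)\big),\qquad i=0,1,2,\dots,
\]
and we call $\mathcal W$ the family of all intervals $J=(a_J,b_J)$ so obtained. They are disjoint, and
\begin{equation}\label{eq:whitney}
  t\in K,\quad t>a_J\qquad\Longrightarrow\qquad t-b_J\ge|J|.
\end{equation}
For $t\in K$ define $\psi_J(t)\doteq|J|^2/(t-a_J)^2$ if $t>a_J$, and $\psi_J(t)\doteq0$ otherwise.
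By~\eqref{eq:whitney}, $\psi_J$ is continuous on $K$. The following lemma adapts the classical
construction of a potential which is infinite on a compact set of zero capacity (see~\cite{ca,ra}).

\begin{lemma}\label{le:weights}
For every $\eps>0$ there are numbers $h_J\ge0$, $J\in\mathcal W$, such that
\[
  \sum_Jh_J^2\le\frac\eps2,\qquad\quad\sum_Jh_J\,\psi_J(t)=+\infty\quad\text{for every }t\in K.
\]
\end{lemma}

\begin{proof}
Let $t\le t'$ be in $K$, and let $r=2^{-j}t_1\ge t'-t$ with $j\ge0$ an integer. The interval $(t-r,t)$ is
contained in $(t_1,t_2)$. By porosity, some component $(p,p')$ satisfies
$(p'-\eta r,p')\subset(p,p')\cap(t-r,t)$. Hence there is $J\in\mathcal W$ with $J\subset(t-r,t)$ and
$\eta r/4<|J|\le\eta r/2$. For this interval $\psi_J(t)\ge\psi_J(t')\ge(\eta/8)^2$. Different values of
$j$ give intervals of different lengths. Therefore
\[
  \sum_J\psi_J(t)\,\psi_J(t')\ge\Big(\frac\eta8\Big)^4\log_2\frac{t_1}{|t-t'|}\qquad\text{for all }t,t'\in K.
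\]
Since $\capa K=0$, we deduce that $\sum_J\big(\int\psi_J\,d\nu\big)^2=+\infty$ for every probability
measure $\nu$ on $K$.

Let $\mathcal W_n$ be finite families increasing to $\mathcal W$, and let $Q_n(\nu)$ be the same sum
restricted to $\mathcal W_n$. The functions $Q_n$ are continuous on the weakly compact set of probability
measures on $K$, and they increase to $+\infty$. Hence their minima $\mu_n=Q_n(\nu_n)$ tend to $+\infty$.
Differentiating $Q_n((1-\tau)\nu_n+\tau\delta_t)$ at $\tau=0^+$, we get
\[
  \sum_{J\in\mathcal W_n}\psi_J(t)\int\psi_J\,d\nu_n\ge\mu_n\qquad\text{for every }t\in K.
\]
For $n$ large, put $h^n_J\doteq\mu_n^{-1}\int\psi_J\,d\nu_n$ if $J\in\mathcal W_n$, and $h^n_J\doteq0$
otherwise. Then $\|h^n\|_{\ell^2}=\mu_n^{-1/2}$ and $\sum_Jh_J^n\psi_J\ge1$ on $K$. It suffices to add the
vectors $h^n$ along a subsequence for which $\sum\mu_n^{-1/2}\le\sqrt{\eps/2}$.
\end{proof}

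Let $m_J$ be the midpoint of $J$, and define
\begin{equation}\label{eq:gstar}
  g_*\doteq\sum_{J\in\mathcal W}h_J^2\,\mathbf 1_{(m_J,b_J)},\qquad\text{so that}\qquad
  0\le g_*\le\eps,\quad\tv_\R(g_*)\le\eps .
\end{equation}
The next lemma gives a lower bound which holds however the waves interact.

\begin{lemma}\label{le:blow}
Let $\gamma\in\U\cap\BV$ satisfy $g=g_*$ on $(t_1,t_2)$. If $t\in K$ and $G(t)>\widetilde G(t)$, then on
each arc the jumps of $u(t,\cdot\,;\gamma)$ have infinite sum.
\end{lemma}

\begin{proof}
By Lemmas~\ref{le:profile}(iii) and~\ref{le:adm}(i) we have $X>0$. Fix $x_0\in\Omega\cap(0,X)$ and put
$s_0\doteq s(x_0)<t$. Consider $J\in\mathcal W$ with $s_0<a_J<t$ and $h_J>0$, and let
\[
  \xi_J\doteq\inf\{x\in\Omega\cap(0,X):\ s(x)\le a_J\}\le x_0 .
\]
If $s(x)\le a_J$, then $B(b_J;t,x)\le W(t,x)\le G(a_J)$. By~\eqref{eq:L} and~\eqref{eq:whitney},
\[
  \frac{h_J^2|J|}2=G(b_J)-G(a_J)\le(t-b_J)\,L\Big(\frac x{t-b_J}\Big)\le\frac{x^2}{2c|J|}.
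\]
Hence $\xi_J\ge\sqrt c\,h_J|J|>0$.

On the other hand $s(x)$ never lies in $(a_J,m_J]$, because $g(s(x)^-)\ge F(w(x))>0$. Consequently
\[
  r(\xi_J^-)\le t-m_J<t-a_J\le r(\xi_J^+).
\]
The downward jump of $F'(w(x))=x/r(x)$ at $\xi_J$ equals
$\xi_J\int_{r(\xi_J^-)}^{r(\xi_J^+)}r^{-2}\,dr$. The part of this integral over $(t-m_J,t-a_J)$
contributes at least
\[
  \frac{\xi_J\,|J|}{2(t-a_J)^2}\ge\frac{\sqrt c}2\,h_J\,\psi_J(t).
\]
The intervals $(t-m_J,t-a_J)$ are disjoint, so these contributions add up even when several points $\xi_J$
coincide. The intervals with $a_J\le s_0$, which we left out, satisfy
$\sum h_J\psi_J(t)\le\sqrt\eps\,T^2/(t-s_0)^2$. By Lemma~\ref{le:weights} the jumps of $F'(w)$ have
infinite sum. Since $F'$ is Lipschitz on $[0,R]$, so do the jumps of $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sets}]
The condition $\capa K=0$ in (i) is necessary by Theorem~\ref{th:upper}. In Steps 1--3 we assume that it
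holds.

\smallskip\noindent\textbf{Step 1. Definition of the control.}
By assumption $\widetilde G(T)>0$. Lemma~\ref{le:adm}(iii) then gives $\widetilde G(t)<\widetilde G(T)$ for
every $t<T$. We take $\eps$ so small that $\eps T<\widetilde G(T)-\widetilde G(t_2)$, and we choose
$t_3\in(t_2,T)$ with $\widetilde G(t_3)=\widetilde G(t_2)+\int g_*$. Define $\gamma\doteq f(\theta)-g$, where
\[
  g(t)\doteq
  \begin{cases}
    \frac{t_2}{t_1}\,\widetilde g\big(\frac{t_2}{t_1}\,t\big),\qquad & 0<t<t_1,\\[2pt]
    g_*(t), & t_1<t<t_2,\\
    0, & t_2<t<t_3,\\
    \widetilde g(t), & t_3<t<T.
  \end{cases}
\]
Then $g\in\BV$ and $g\ge0$. On $[0,t_1]$ we have $G(t)=\widetilde G(t_2t/t_1)$. On $[t_1,t_2]$ we have
$G(t)=\widetilde G(t_2)+\int_{t_1}^tg_*$. Finally $G=\widetilde G(t_3)$ on $[t_2,t_3]$, and
$G=\widetilde G$ on $[t_3,T]$. Thus $G\ge\widetilde G$ with equality at $T$, and $\gamma\in\U_{max}$ by
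Lemma~\ref{le:adm}(ii).

\smallskip\noindent\textbf{Step 2. The blow-up set is $K$.}
If $t\in K$, then $h_J>0$ for some $J$ to the left of $t$. Hence $G(t)>\widetilde G(t_2)\ge\widetilde G(t)$,
and $t\in E_\infty(\gamma)$ by Lemma~\ref{le:blow}.

If $t\in(t_1,t_3]\setminus K$, then $g$ is constant in a left neighborhood of $t$. If
$t\in(0,t_1]\cup(t_3,T]$, then $G(t)=0$ or $g(t^-)>0$, by Lemma~\ref{le:adm}(iii). In all these cases
$t\notin E_\infty(\gamma)$ by Lemma~\ref{le:regular}. This proves (i).

\smallskip\noindent\textbf{Step 3. The cost.}
Suppose that $\widetilde g=0$ on $(0,t_2)$. Then $g=g_*+\widetilde g\,\mathbf 1_{(t_3,T)}$, and
by~\eqref{eq:gstar}
\[
  \tv(g)\le\eps+\widetilde g(t_3^+)+\tv_{(t_3,T)}(\widetilde g)\le\eps+\tv(\widetilde g).
\]
Moreover $\gamma=\widetilde\gamma$ near $0$ and near $T$. Compare formula~\eqref{eq:lax} at time $T$ for
the two controls. The terms $A(y;T,x)$, and the terms $B(s;T,x)$ with $s\ge t_3$, are the same.
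For both controls the remaining terms are at most $\widetilde G(t_3)$, while
$W(T,0^+)=\widetilde G(T)>\widetilde G(t_3)$. So $u(T,\cdot\,;\gamma)=\widetilde u(T,\cdot)$ near $x=0$.
The endpoint terms in~\eqref{eq:cost} therefore coincide, and (ii) follows.

\smallskip\noindent\textbf{Step 4. Proof of (iii).}
Let $\gamma\in\U\cap\BV$, and suppose that $\tau_n\doteq t_0-\frac1n\in E_\infty(\gamma)$ for all
$n\ge n_0$. By Lemma~\ref{le:regular}, $g(\tau_n^-)=0$ for all such $n$. Thus
$g\le\tv_{(\tau_n,\tau_{n+1})}(g)$ a.e.\ on $(\tau_n,\tau_{n+1})$, an interval of length less than
$n^{-2}$. Summing, we find
\[
  G(t_0)-G(\tau_n)\le n^{-2}\tv(g).
\]
Since $G$ is monotone, $G(t_0)-G(t_0-r)=O(r^2)$. By Lemma~\ref{le:regular},
$t_0\notin E_\infty(\gamma)$.
\end{proof}

\begin{example}\label{ex:cantor}
Let $K\subset(0,T)$ be the symmetric Cantor set whose $j$-th generation consists of $2^j$ intervals of
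length $\ell_j$, with $\ell_{j+1}\le\ell_j/3$. This set is porous, and it has zero capacity if and only if
\begin{equation}\label{eq:cantor}
  \sum_j2^{-j}\log\frac1{\ell_j}=+\infty;
\end{equation}
see~\cite[Section~IV]{ca}. Take the monotone datum $\overline u=a$ for $x<-x_*$ and $\overline u=\theta$
for $x>-x_*$, with $a<\theta$. Choose $x_*>0$ so that the shock reaches the node at a time in
$(\max K,T)$. By Theorem~\ref{th:sets}, $K$ is the blow-up set of a control in $\U_{max}$ exactly
when~\eqref{eq:cantor} holds, for instance when $\ell_j$ is proportional to $3^{-2^j}$.

Here $\widetilde\gamma$ solves the min-max problem, by~\cite[Theorem~2.3]{accg}. Hence, in case of
blow-up, the cost can be made arbitrarily close to the minimum. For $\eps$ small the control takes values
in $[f(a),f(\theta)]$, so it is nonnegative whenever $f(a)\ge0$.
\end{example}

\section{The decay rate of the level sets is sharp}\label{sec:rate}

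We now prove Theorem~\ref{th:rate}. The lower bound comes from sawtooth controls whose teeth have
geometrically decreasing lengths. Each tooth emits a compression wave which has almost focused at
time~$T$.

\begin{proof}[Proof of Theorem~\ref{th:rate}]
\textbf{Step 1. The upper bound.}
For $\gamma\in\U^M$ we have $\|g\|_\infty\le f(\theta)-f(\overline u(0^+))+M$. So $R$, $\beta$ and $C_0$
can be chosen independent of $\gamma$. For $0<\delta\le R$ put
\[
  \kappa_\delta\doteq\min_{|u-\theta|\le\delta}|f''(u)|,\qquad
  M_\delta\doteq M+\max_{i=1,2}F_i(\delta),\qquad C_\delta\doteq C_0+\frac{4M}{c\delta}.
\]
Let $\nu$ be a probability measure of finite energy supported in $E_\Lambda(\gamma)$.
By~\eqref{eq:high}, \eqref{eq:total}, \eqref{eq:P} and Proposition~\ref{pr:energy},
\[
  \Lambda\le C_\delta+4\sqrt{\frac{M_\delta\,\mathcal I(\nu)}{2\kappa_\delta}}\,.
\]
Therefore, for $\Lambda>C_\delta$,
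\[
  \capa E_\Lambda(\gamma)\le\beta T\exp\Big(-\frac{\kappa_\delta(\Lambda-C_\delta)^2}{8M_\delta}\Big).
\]
Letting first $\Lambda\to+\infty$ and then $\delta\to0$, we obtain~\eqref{eq:rate-up}.

\smallskip\noindent\textbf{Step 2. The sawtooth controls.}
From now on $\overline u\equiv\theta$, so that $\widetilde G=0$ and $A\le0$. Fix $b>1$ and
$\alpha\in(0,1)$, and put $r_j\doteq Tb^{-j}$. For $N\ge1$ let
\[
  \eps_N\doteq\frac M{2N(b^{2\alpha}-1)+4b^{2\alpha}},\qquad
  g_N(s)\doteq
  \begin{cases}
    \eps_N\Big(\dfrac{r_j}{T-s}\Big)^{2\alpha},\quad & r_{j+1}<T-s\le r_j,\ \ 0\le j<N,\\[6pt]
    \eps_N, & T-s\le r_N .
  \end{cases}
\]
By Lemma~\ref{le:adm}(ii), $\gamma_N\doteq f(\theta)-g_N$ is admissible. We have
$\eps_N\le g_N\le\eps_Nb^{2\alpha}$ and $\tv(g_N)=2N\eps_N(b^{2\alpha}-1)$. Each of the four endpoint
terms in~\eqref{eq:cost} is at most $\eps_Nb^{2\alpha}$; at time $T$ this follows from~\eqref{eq:foot},
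since $X(T)>0$. Hence $\gamma_N\in\U^M$.

\smallskip\noindent\textbf{Step 3. All but a bounded number of teeth survive.}
Fix one arc and $t\in(T-r_N,T]$. Let $k(s)>0$ solve $F(k(s))=g_N(s)$, and put
$\xi(s)\doteq(t-s)F'(k(s))$. Inside each tooth,
\[
  \frac d{ds}\log F'(k(s))=\frac{F''(k)F(k)}{F'(k)^2}\cdot\frac{2\alpha}{T-s}\,.
\]
The first factor tends to $\frac12$ as $k\to0$. So, for $N$ large independently of $t$, the right-hand
side is smaller than $1/(t-s)$. Since $k$ is constant after the last tooth and all its jumps are
downward, $\xi$ is strictly decreasing on $(0,t)$.

Let $\overline s\in(0,t)$ be a continuity point of $g_N$, and $x\doteq\xi(\overline s)$. The derivative
\[
  \partial_sB(s;t,x)=g_N(s)-F\Big(L'\Big(\frac x{t-s}\Big)\Big)
\]
has the sign of $\xi(s)-x$. Hence $\overline s$ is the only maximizer of $B(\cdot\,;t,x)$.
By~\eqref{eq:beta},
\[
  B(\overline s;t,x)\ge\eps_N\big[\,\overline s-(\beta-1)\,b^2\,(T-\overline s)\big].
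\]
Choose $N_0$, independent of $N$, with $\beta b^2r_{N_0}<T$. If $\overline s>T-r_{N_0}$, the last
expression is positive, while $A\le0$. Thus $x\in\Omega$ and $w(t,\xi(\overline s))=k(\overline s)$.

It follows that $\tv(w(t,\cdot))$ is at least the variation of $k$ on $(T-r_{N_0},t)$. This interval
contains $N-N_0$ complete teeth. Since $F(z)\sim\kappa z^2/2$ as $z\to0$, the variation of $k$ on each
tooth, including its final jump, is $(2+o(1))\sqrt{2\eps_N/\kappa}\,(b^\alpha-1)$. Adding the two arcs, we
get numbers $\Lambda_N$ such that
\begin{equation}\label{eq:LN}
  \tv_\R(u(t,\cdot\,;\gamma_N))\ge\Lambda_N\quad\text{on }(T-r_N,T],\qquad
  \lim_{N\to\infty}\frac{\Lambda_N^2}N=\frac{16M}\kappa\cdot\frac{b^\alpha-1}{b^\alpha+1}\,.
\end{equation}

\smallskip\noindent\textbf{Step 4. Conclusion.}
By~\eqref{eq:LN}, for large $\Lambda$ we can choose $N=N(\Lambda)$ with $\Lambda_N>\Lambda$ and
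$\Lambda_N/\Lambda\to1$. Then $|E_\Lambda(\gamma_N)|\ge Tb^{-N}$, and so
\[
  \liminf_{\Lambda\to+\infty}\frac1{\Lambda^2}\log\sup_{\gamma\in\U^M}|E_\Lambda(\gamma)|
  \ge-\frac\kappa{16M}\cdot\frac{(b^\alpha+1)\log b}{b^\alpha-1}\,.
\]
As $b\to1^+$ and $\alpha\to1^-$, the right-hand side tends to $-\kappa/(8M)$. Together
with~\eqref{eq:rate-up} and the inequality $|E|\le4\capa E$, this proves~\eqref{eq:rate-eq}.
\end{proof}

\begin{remark}
By Theorem~\ref{th:rate}, the quantity
\[
  \sup_{\gamma\in\U^M}\int_0^T\exp\Big(a\,\big[\tv_\R(u(t,\cdot\,;\gamma))\big]^2\Big)\,dt
\]
is finite for $a<\kappa/(8M)$. For $\overline u\equiv\theta$ it is infinite when $a>\kappa/(8M)$. We do not
decide the case of equality. Also, if $c=\kappa$, as for the quadratic flux $f(u)=u(1-u)$, then the
factor $4$ in~\eqref{eq:main} cannot be lowered. To see this, take $\gamma_N$ and the normalized Lebesgue
measure $\nu$ on $(T-r_N,T)$. Then $\tv^-(\gamma_N)\le M/2$ and $\mathcal I(\nu)=N\log b+O(1)$, and one
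compares with~\eqref{eq:LN} as $b\to1^+$, $\alpha\to1^-$.
\end{remark}

\appendix
\section{Appendix}\label{app}

We verify the statements of Section~\ref{sec:prelim} on formula~\eqref{eq:lax}. The arguments are
standard.

\begin{proof}[Proof of Lemma~\ref{le:profile}]
We label the competitors in~\eqref{eq:lax} by one parameter $\zeta\in(-t,+\infty)$, with $\zeta=-s$ or
$\zeta=y$. Since $L$ is superlinear, maximizers exist, and they stay in a compact set when $x$ does.
The $x$-derivative of a competitor is $-L'(q)$, where $q=x/(t+\zeta)$ for $\zeta\le0$ and $q=(x-\zeta)/t$
for $\zeta\ge0$. This derivative is strictly increasing in $\zeta$. Hence, if $x'<x''$, every maximizer at
$x'$ is less than or equal to every maximizer at $x''$.

It follows that the maximizer $\zeta(x)$ is unique outside a countable set. On $\Omega$ it is continuous
and non-decreasing, and $W(t,\cdot)$ is differentiable there, with $w=L'(q)$. Let $X$ be the supremum of
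the points of $\Omega$ where $\zeta<0$, or $X=0$ if there are none.

By~\eqref{eq:L}, the one-sided derivatives of $B$ in $s$ at the maximizer are $g(s^\pm)-F(w)$. This
gives~\eqref{eq:foot}. In particular $0<w\le R$ on $\Omega\cap(0,X)$, and $X\le tF'(R)$.

For $x>X$, the one-sided derivatives of $A$ in $y$ at the maximizer are $w-\overline w(y^\pm)$. Thus
$w\le\overline w(y^+)$. Also $w\ge\overline w(y^-)$ if $y>0$, while $w>0$ if $y=0$. So $|w|\le R$.
If $X<x'<x''$ and $w(x')>w(x'')$, then the maximizers $y=x-tF'(w)$ satisfy $y'<y''$, and
$w(x')-w(x'')\le\tv_{(y',y'')}(\overline w)$. Non-overlapping pairs give disjoint intervals $(y',y'')$,
which proves (ii).

In case (iii), choose $s<t$ with $G(s)>\max_yA(y;t,0)$. By continuity $B(s;t,x)>\max_yA(y;t,x)$ for small
$x$, so $X>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lax}]
Let $w$ be a bounded entropy solution of~\eqref{eq:half}. Let $Z$ be the Lipschitz function with
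$\partial_xZ=-w$, $\partial_tZ=F(w)$ and $Z(0,0)=0$. Then $Z(t,0)=G(t)$ and $Z(0,y)=-\int_0^y\overline w$.
For each $q$ we have $\partial_tZ+q\,\partial_xZ\ge-L(q)$ a.e. Integrating along segments gives $Z\ge W$.
Equality holds along the minimal backward characteristic from $(t,x)$. Indeed, until it meets $\{t=0\}$
or $\{x=0\}$, this is a segment of slope $F'(w)$ on which $w$ is constant~\cite[Section~11.1]{daf}.
Hence $Z=W$.

Conversely, $W$ is locally the maximum of a compact family of $\mathbf{C^2}$ solutions of
$\partial_tW=F(-\partial_xW)$. So it is locally semiconvex and solves this equation a.e. Therefore
$w=-\partial_xW$ is an entropy solution, and it is bounded by Lemma~\ref{le:profile}.
Formula~\eqref{eq:lax} gives $W(0^+,x)=-\int_0^x\overline w$, and
\[
  W(t,0^+)=\max\Big\{\max_{y\ge0}A(y;t,0),\ G(t)\Big\}=G(t).
\]
If $X(t)=0$, the limit $w(t,0^+)$ exists by Lemma~\ref{le:profile}(ii). If $X(t)>0$, we
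use~\eqref{eq:foot} as $x\to0^+$: either $r(0^+)>0$ and $w\to0$, or $r(0^+)=0$ and $F(w)\to g(t^-)$ with
$w>0$. Finally, letting $x\to0^+$ in $\int_0^tF(w(s,x))\,ds=W(t,x)-W(0,x)$, we find $F(w(\cdot,0^+))=g$
a.e.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:adm}]
Statement (i) is the Lax--Hopf formula on the whole line for $\theta-\widetilde u$, evaluated at $x=0$;
one uses $L_1(q)=L_2(-q)$. Statement (ii) follows from (i) and Proposition~\ref{pr:lax}, applied on both
arcs.

For (iii), let $\tau<t$ be so close to $t$ that $\widetilde G(\tau)\ge\widetilde G(t)/2$. Every maximizer
$(i,y)$ in (i) at time $\tau$ satisfies $y\,\|\overline u-\theta\|_\infty\ge\widetilde G(t)/2$.
If $\widetilde G$ is differentiable at $\tau$, then
\[
  \widetilde G'(\tau)=\partial_\tau A_i(y;\tau,0)=F_i\big(L_i'(-y/\tau)\big),
\]
and this is bounded below by a positive constant independent of $\tau$.
\end{proof}

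\end{document}
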